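# Population-Calibrated Inference: How Many Unlabeled Samples Replace a Known Design in Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider linear regression with $n$ labels, $p$ features and $s$ nonzero coefficients. One coefficient can be estimated at rate $n^{-1/2}$ if the design covariance is known, but only at rate $n^{-1/2}+s\log p/n$ if it is unknown. We determine the rate in between, when $N$ unlabeled covariate vectors are available. For $s\log p\le n$ and $s\le p^{1/2-\gamma}$, the minimax rate is
$$\frac1{\sqrt n}+\frac{s\log p}{\sqrt{n(n+N)}},$$
with no assumption on the covariance beyond bounded eigenvalues. Thus order $s^2\log^2p$ covariate vectors are necessary and sufficient for root-$n$ inference, even when this number is far below $p$. Our estimator runs in polynomial time and adapts to sparsity in either the regression vector or the relevant precision column, while the other may be dense. Its main component is a one-pass correction that makes a pilot estimate satisfy the *population* normal equations almost exactly, without degrading the order of its error.

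## 1 Introduction

Confidence intervals for regression coefficients are hard to obtain when labels are scarce and features are many. Unlabeled covariates are often much cheaper than labels, so it matters how far they can help. Let $Y=X^\top\beta+\varepsilon$, $\Sigma=\mathbb E[XX^\top]$ and $u^*=\Sigma^{-1}e_1$. The standard approach to inference on $\beta_1$ is debiasing (Zhang & Zhang, 2014; van de Geer et al., 2014; Javanmard & Montanari, 2014). Given estimates $b$ of $\beta$ and $u$ of $u^*$, one reports
$$b_1+\frac1n\sum_{i=1}^n u^\top X_i\,(Y_i-X_i^\top b).$$
For fixed $u$ and $b$, its bias is $-(u-u^*)^\top\Sigma(b-\beta)$.

Two extremes are well understood (Cai & Guo, 2017; Javanmard & Montanari, 2018). With $\Sigma$ known, the rate is $n^{-1/2}$. With $\Sigma$ unknown, no unlabeled data and $s\le p^{1/2-\gamma}$, it is $n^{-1/2}+s\log p/n$. Unlabeled data are the usual justification for treating $\Sigma$ as known, but to our knowledge the amount required has not been determined. Estimating a dense $u^*$ takes order $p$ samples, and $p$ may be exponential in a power of $n$. We show that about $s^2\log^2p$ samples suffice and that fewer do not.

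**Core Methodology.** We begin with sparse pilot estimates of $\beta$ and $u^*$, either of which may be poor. A single pass over $T$ fresh observations adds a correction to each pilot. Its direction comes from the most violated normal equations, and its size is set by one jointly updated scalar. The corrected vector satisfies every population normal equation to accuracy $\sqrt{\log p/T}$ and keeps the accuracy of its pilot (Theorem 1). We then debias on held-out labels and cross-fit.

**Key Differentiators.** Write $r=\|u^*\|_0$ and $k=\min(s,r)$. For $k\log p\le n$ and $k\le p^{1/2-\gamma}$, the error beyond $n^{-1/2}$ compares as follows.

| Setting | Additional error |
|---|---|
| $N=0$, $u^*$ unrestricted (minimax) | $s\log p/n$ |
| $\Sigma$ known (minimax) | $0$ |
| Any $N$, usual product of $\ell_2$ errors (upper bound) | $\sqrt{sr}\,\log p/\sqrt{n(n+N)}$ |
| **Any $N$, this paper (minimax)** | $\min(s,r)\log p/\sqrt{n(n+N)}$ |

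Our upper bound allows sub-Gaussian designs, a misspecified linear model and $k\gg n$. We also characterize when Wald intervals with root-$n$ standard errors exist (Theorems 2 and 4).

Without unlabeled data, it is known that sparsity of one of the two vectors can suffice (Javanmard & Montanari, 2018; Bradic et al., 2019a,b; Bradic et al., 2022; Liu et al., 2023). A common device is to balance covariates on the labeled sample itself (Javanmard & Montanari, 2014; Athey et al., 2018). Its guaranteed accuracy is $\sqrt{\log p/n}$, regardless of $N$. Semi-supervised methods such as those of Hou et al. (2023) and Chen & Zhang (2023) instead estimate the precision column under structural assumptions. Celentano & Montanari (2024) correct for an inaccurate estimate of that column in Gaussian designs, given the covariance of the other features.

Population balance is a form of multiaccuracy (Hébert-Johnson et al., 2018). Obtaining it from an exponential potential and online-to-batch conversion follows Blackwell (1956) and Gupta et al. (2022), and our scalar resembles the wealth in coin betting (Orabona & Pál, 2016). The new element is a correction that achieves balance while preserving $\ell_1$ error and controlling variance. The foldwise analysis of the last step is standard cross-fitting (Chernozhukov et al., 2018), which Vadlamani et al. (2026) apply to additively corrected predictors. Our lower bound uses the Gaussian mixture of Ren et al. (2015) and Cai & Guo (2017), with a separate signal strength for each sample size.

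## 2 Population calibration and debiasing

**Model.** We observe $n$ i.i.d. pairs $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$ and $N\ge0$ further independent copies of $X$. Fix $M\ge4$, and write $\|Z\|_{\psi_q}=\inf\{t>0:\mathbb E e^{|Z/t|^q}\le2\}$.

**Assumption 1.** We have $Y=X^\top\beta+\varepsilon$ with $\mathbb E[X\varepsilon]=0$, $\|\varepsilon\|_{\psi_2}\le M$ and $\|\beta\|_2\le M$. Moreover, $\|a^\top X\|_{\psi_2}\le M$ for all unit vectors $a$, and $\Sigma\succeq I/M$.

These conditions imply $\Sigma\preceq M^2I$ and $\|u^*\|_2\le M$. For $2\le s,r\le p$, define three nested classes.

- $\mathcal P(s,r)$ contains the laws satisfying Assumption 1 with $\|\beta\|_0\le s$ and $\|u^*\|_0\le r$.
- $\mathcal P_{\rm ind}(s,r)$ also requires $\varepsilon$ to be independent of $X$, with mean zero and variance $\sigma^2\ge1/M$.
- $\mathcal G(s,r)$ further requires $X$ and $\varepsilon$ to be centered Gaussian.

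Taking $r=p$ leaves the precision matrix unstructured. Throughout, $k=s\wedge r$ and
$$\rho(L)=\Big(1\wedge\frac Ln\Big)^{1/2}\Big(1\wedge\frac L{n+N}\Big)^{1/2}.$$

Set $R=3M^3$, $K=5M^5$ and $\kappa_0=1/(12K^2M)$. The procedure has one parameter $\kappa\in(0,\kappa_0]$, and $\kappa=\kappa_0$ suffices for all rate results. We assume $p\ge3$ and $n\ge4K^2\log p$. To avoid rounding, $n$ is a multiple of four and $N$ is even. Constants $c,C>0$ depend only on $M$ unless indicated otherwise.

**Two linear equations.** Both unknown vectors solve a moment equation. For an observation $W$, define
$$g(b;W)=X(Y-X^\top b)\quad\text{for }b^*=\beta,\qquad g(b;W)=e_1-XX^\top b\quad\text{for }b^*=u^*.$$
In both cases $\mathbb E\,g(b;W)=\Sigma(b^*-b)$. The second score needs no labels. We apply the same two steps to either equation, using $T\ge K^2\log p$ separate observations in each step. Put
$$\lambda=\sqrt{\log p/T},\qquad \mathcal E_\lambda(v)=\|v\|_2^2+\lambda\|v\|_1 .$$

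**Pilot.** On the first $T$ observations, compute the Dantzig selector (Candès & Tao, 2007),
$$\tilde b\in\arg\min\Big\{\|b\|_1:\ \Big\|\frac1T\sum_t g(b;W_t)\Big\|_\infty\le(K^2+5)\lambda\Big\}.$$
Set $\hat b=\tilde b$ if the program is feasible, $\|\tilde b\|_2\le2M$ and $\lambda\|\tilde b\|_1\le\kappa$. Otherwise set $\hat b=0$.

**Calibration.** Now let $W_1,\dots,W_T$ be the other observations. Start from $G_0=0\in\mathbb R^p$ and $\mu_0=1$. For $t=1,\dots,T$, compute
$$
\begin{aligned}
w_t&=\sinh(\lambda G_{t-1}), & \tilde\mu_t&=\mu_{t-1}+\lambda^2\|w_t\|_1,\\
d_t&=\Pi_R\Big(\frac{\lambda w_t}{\kappa\tilde\mu_t}\Big), & g_t&=g(\hat b+d_t;W_t),\\
G_t&=G_{t-1}+g_t, & \mu_t&=\tilde\mu_t\exp\big(-\kappa\, d_t^\top g_t-2K^2\kappa^2\|d_t\|_2^2\big).
\end{aligned}\tag{1}
$$
Here $\sinh$ acts coordinatewise, and $\Pi_R$ is projection onto the Euclidean ball of radius $R$. The output is
$$\bar b=\hat b+\frac1T\sum_{t=1}^Td_t .$$
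The pass takes $O(Tp)$ operations, and $\|\bar b\|_2\le2M+R$ always.

**Cross-fitted estimator.** Split the labeled data into equal folds $I_1,I_2$. For fold $l$, compute:

- $\bar\beta^{(-l)}$ from the other fold, with $T=n/4$;
- $\bar u^{(-l)}$ from the unlabeled data together with the covariates of the other fold, with $T=N/2+n/4$.

For $i\in I_l$, let $\phi_i=X_i^\top\bar u^{(-l)}\,(Y_i-X_i^\top\bar\beta^{(-l)})$. Define
$$\hat\theta_l=\bar\beta_1^{(-l)}+\frac2n\sum_{i\in I_l}\phi_i,\qquad \hat\theta=\frac{\hat\theta_1+\hat\theta_2}2. \tag{2}$$
The estimator uses neither $s$ nor $r$.

**Proposition 1 (Conditional bias and variance).** Under Assumption 1, conditionally on all data outside $I_l$, the estimator $\hat\theta_l$ has variance at most $C/n$ and bias
$$B_l=-(\bar u^{(-l)}-u^*)^\top\Sigma\,(\bar\beta^{(-l)}-\beta).$$

## 3 Joint updates: balance without harming the pilot

Hölder's inequality bounds $B_l$ in two ways. Each pairs the $\ell_1$ error of one estimate with the sup-norm residual in the normal equations of the other. We do not know which vector is sparse, so we need both guarantees for both estimates. The next theorem provides them without assuming sparsity.

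**Theorem 1 (Population calibration).** Suppose Assumption 1 holds and $T\ge K^2\log p$. Run (1) from any fixed $\hat b$ with $\|\hat b\|_2\le2M$. For every $z\ge1$, the following hold together with probability at least $1-3p^{-4z}$.

1. *Balance:* $\ \|\Sigma(\bar b-b^*)\|_\infty\le Cz\lambda$.
2. *No harm:* $\ \mathcal E_\lambda(\bar b-b^*)\le Cz\{\mathcal E_\lambda(\hat b-b^*)+\lambda^2/\kappa\}$.
3. *Variance control:* $\ \bar b^\top\Sigma\bar b\le b^{*\top}\Sigma b^*+Cz\{\kappa+\lambda^2/\kappa+\lambda\|\hat b\|_1\}$.

Part 1 concerns the unknown matrix $\Sigma$. When $p>T$, the corresponding bound for the sample covariance cannot imply it, because the sample covariance has a null space. Part 1 also holds when $\bar b$ is inconsistent for $b^*$. This is why fewer than $p$ unlabeled samples can be enough.

**Theorem 2 (Wald intervals).** Consider any sequence of laws in $\mathcal P_{\rm ind}(s,r)$ with $n,p\to\infty$ and $\log p/n\to0$. The quantities $s,r,N,\kappa$ may vary along the sequence. Suppose $\kappa^{-2}\sqrt n\,\rho(k\log p)\to0$.

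(a) Let $\hat V_1$ be the sample variance of $\{\phi_i:i\in I_1\}$. Then $\hat V_1\le C$ with probability tending to one, and
$$\frac{\hat\theta_1-\beta_1}{\sqrt{2\hat V_1/n}}\xrightarrow{D}N(0,1).$$

(b) Suppose also that $\kappa^{-2}s\log p/n\to0$, and let $\hat V=n^{-1}\sum_i\phi_i^2$. Then
$$\frac{\hat\theta-\beta_1}{\sqrt{\hat V/n}}\xrightarrow{D}N(0,1),\qquad \hat V\le\sigma^2(\Sigma^{-1})_{11}+C\kappa+o_P(1).$$

**Remark 1 (Comparison with a known design).** Suppose $s\log p=o(n)$ and $s^2\log^2p=o(n+N)$, and let $\kappa\to0$ slowly enough. Part (b) then gives a variance asymptotically no larger than $\sigma^2(\Sigma^{-1})_{11}$. This is the variance obtained by debiasing with the true $u^*$.

## 4 Nonasymptotic rates and minimax optimality

**Theorem 3 (Upper bound).** For all $s,r$ and every law in $\mathcal P(s,r)$, the estimator (2) satisfies
$$\big\{\mathbb E(\hat\theta-\beta_1)^2\big\}^{1/2}\le C\Big\{\frac1{\sqrt n}+\kappa^{-2}\rho(k\log p)\Big\}.$$

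For a class $\mathcal C$, let $\mathcal R(\mathcal C)$ be the minimax root mean squared error for $\beta_1$, over all estimators using both samples. Let $P_0$ be the law under which $(X,Y)\sim N(0,I_{p+1})$. Put
$$\tilde k=k\wedge\sqrt p,\qquad L_*=\tilde k\log(1+p/\tilde k^2).$$

**Theorem 4 (Lower bounds).**

(a) $\mathcal R(\mathcal G(s,r))\ge c\{n^{-1/2}+\rho(L_*)\}$.

(b) Let $\alpha\in(0,1/2)$. Any interval for $\beta_1$ with coverage at least $1-\alpha$ on $\mathcal G(s,r)$ has expected length at least $c_\alpha\{n^{-1/2}+\rho(L_*)\}$ under $P_0$.

(c) Let $n,p\to\infty$ with $k\le p^{1/2-\gamma}$ for a fixed $\gamma>0$. Suppose statistics $\tilde\theta$ and $\mathrm{se}>0$ satisfy $(\tilde\theta-\beta_1)/\mathrm{se}\xrightarrow{D}N(0,1)$ along every sequence of laws in $\mathcal G(s,r)$. If $P_0(\sqrt n\,\mathrm{se}\le C')\to1$ for some constant $C'$, then $\sqrt n\,\rho(k\log p)\to0$.

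Part (c) shows that the condition of Theorem 2(a), with fixed $\kappa$, is necessary in this range. Also, $L_*\ge2\gamma k\log p$ in this range, and $\rho(tL)\ge t\rho(L)$ for $t\le1$. Theorems 3 and 4(a) therefore match.

**Corollary 1 (Minimax rate).** If $k\le p^{1/2-\gamma}$, then for every $N\ge0$,
$$\mathcal R(\mathcal G(s,r))\asymp\mathcal R(\mathcal P(s,r))\asymp\frac1{\sqrt n}+\sqrt{\Big(1\wedge\frac{k\log p}n\Big)\Big(1\wedge\frac{k\log p}{n+N}\Big)} .$$
The constants depend only on $M$ and $\gamma$.

For Gaussian designs, the threshold for the parametric rate can also be located beyond $k=\sqrt p$.

**Corollary 2 (Number of covariate vectors needed).** Suppose $k\log p\le n$, and let
$$m^*=\min\{k^2\log^2p,\ p\}.$$
If $n+N\ge8m^*$, then $\mathcal R(\mathcal G(s,r))\le C/\sqrt n$. Conversely, if $k\le p^{1/2-\gamma}$ or $k\ge\sqrt p$, then
$$\mathcal R(\mathcal G(s,r))\ge\frac{c_\gamma}{\sqrt n}\sqrt{\frac{m^*}{n+N}} .$$

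**Remark 2 (Unknown sparsity).** Let $p\ge n^{2+\gamma}$ and $r=p$. Suppose an interval must be valid for all $s\le n/\log p$. Apply Theorem 3 with Chebyshev's inequality, and Theorem 4(b), at $s=\lfloor n/\log p\rfloor$. They show that length $O(n^{-1/2})$ is attainable if and only if $n+N\gtrsim n^2$. The necessity holds even if short length is requested only at $\beta=0$.

**Remark 3 (Other targets).** Theorem 3 extends to the target $\mathbb E[m(X)]^\top\beta$ for a known map $m$. Assume $\|a^\top m(X)\|_{\psi_1}\le M$ for unit $a$, and that $u^*=\Sigma^{-1}\mathbb E\,m(X)$ has norm at most $M$. Replace $e_1$ by $m(X)$ in the score, and replace $\bar\beta_1^{(-l)}$ in (2) by the fold average of $m(X_i)^\top\bar\beta^{(-l)}$. Proposition 1 and the score bounds (3) still hold, so the proof is unchanged.

With treatment $A$, covariates $Z$, $X=(AZ,(1-A)Z)$ and $m(X)=(Z,-Z)$, this covers average treatment effects under sparse linear outcome models. The rate is $n^{-1/2}$ once $n+N\gtrsim s^2\log^2p$, without a model for the propensity score.

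## 5 Concluding Remarks

Unlabeled data can replace knowledge of the design long before they suffice to estimate its covariance. Debiasing only needs approximate population normal equations, and these can be enforced without sparsity.

Two gaps remain. We determine the exact rate only for $k\le p^{1/2-\gamma}$, the range of the classical supervised lower bounds. In the window $p^{1/2-o(1)}\le k<\sqrt p$, our necessary and sufficient sample sizes for the parametric rate differ by at most a factor of order $\log^2p$. The tuning constants depend on $M$ and were chosen to keep the proofs short, and we have not evaluated the method empirically.

## Appendix A. Calibration and pilot results

### A.1 Score bounds

Let $a$ be a unit vector, let $\|b\|_2\le2M+R\le4M^3$, and put $Z=a^\top g(b;W)$. We use $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$. For the first score it gives $\|Z\|_{\psi_1}\le M^2+M^3+4M^5$, and for the second it gives $\|Z\|_{\psi_1}\le1/\log2+4M^5$.

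Both bounds are at most $K$, so $\sum_{j\ge1}\mathbb E|Z|^j/(j!K^j)\le1$. Expanding the exponential shows that, for $|\tau|\le1/K$,
$$|\mathbb EZ|\le K,\qquad \mathbb Ee^{\tau Z}\le1+\tau\mathbb EZ+K^2\tau^2,\qquad \mathbb Ee^{\tau(Z-\mathbb EZ)}\le e^{K^2\tau^2}. \tag{3}$$
Our parameter choices ensure $\lambda\le1/K$ and $\kappa R\le1/(2K)$.

### A.2 Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given $W_1,\dots,W_{t-1}$. These observations determine $w_t$, $\tilde\mu_t$ and $d_t$. Write $\|v\|_\Sigma^2=v^\top\Sigma v$ and
$$d^*=b^*-\hat b,\qquad \bar d=\bar b-\hat b,\qquad \Delta=\bar b-b^*,\qquad h_t=\mathbb E_tg_t=\Sigma(d^*-d_t).$$

**Step 1: a slowly growing potential.** Define
$$F_t=\sum_{j=1}^p\cosh(\lambda G_{t,j}),\qquad \Psi_t=F_t+\mu_t .$$
Applying (3) to each coordinate with $\tau=\pm\lambda$ gives
$$\mathbb E_tF_t\le(1+K^2\lambda^2)F_{t-1}+\lambda w_t^\top h_t. \tag{4}$$

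Put $x=-\kappa d_t^\top h_t$ and $y=K^2\kappa^2\|d_t\|_2^2$. Since $|x|\le\kappa RK\le1/2$, we have $1+x+y\le(1+x)e^{2y}$. Applying (3) in the direction of $d_t$ therefore gives
$$\mathbb E_t\mu_t\le\tilde\mu_t(1+x+y)e^{-2y}\le\tilde\mu_t-\kappa\tilde\mu_t\,d_t^\top h_t. \tag{5}$$

We claim that
$$(\lambda w_t-\kappa\tilde\mu_td_t)^\top h_t\le0. \tag{6}$$
If the projection in (1) is inactive, the vector in parentheses is zero. Otherwise it is a positive multiple of $d_t$, and $\|d_t\|_2=R$. In that case $\|d_t\|_\Sigma\ge R/\sqrt M\ge3M^2\ge\|d^*\|_\Sigma$, because $\|d^*\|_2\le3M$. Hence
$$d_t^\top h_t\le\|d_t\|_\Sigma\big(\|d^*\|_\Sigma-\|d_t\|_\Sigma\big)\le0,$$
which proves (6).

Since $\|w_t\|_1\le F_{t-1}$, we also have $\tilde\mu_t\le\mu_{t-1}+\lambda^2F_{t-1}$. Adding (4) and (5) and using (6) yields
$$\mathbb E_t\Psi_t\le(1+2K^2\lambda^2)\Psi_{t-1}.$$
As $T\lambda^2=\log p$, it follows that $\mathbb E\Psi_T\le(p+1)p^{2K^2}$. By Markov's inequality, with probability at least $1-p^{-4z}$,
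$$\log\Psi_T\le Cz\log p. \tag{7}$$

**Step 2: passing to population quantities.** Iterating the last bound in (3) shows that each of the variables
$$\exp\Big(\pm\lambda\sum_t(g_t-h_t)_j-K^2\lambda^2T\Big),\qquad \exp\Big(\kappa\sum_td_t^\top(g_t-h_t)-K^2\kappa^2\sum_t\|d_t\|_2^2\Big)$$
has expectation at most one. Apply Markov's inequality, with a union bound over $j$ and the sign for the first family. Each of the following then holds with probability at least $1-p^{-4z}$:
$$\lambda\Big\|G_T-\sum_th_t\Big\|_\infty\le Cz\log p, \tag{8}$$
$$\kappa\sum_td_t^\top(g_t-h_t)\le K^2\kappa^2\sum_t\|d_t\|_2^2+4z\log p. \tag{9}$$

Assume (7)–(9) from now on. We have $\lambda\|G_T\|_\infty\le\log(2\Psi_T)$ and $\sum_th_t=-T\Sigma\Delta$. Thus
$$\|\Sigma\Delta\|_\infty\le\frac{Cz\log p}{\lambda T}=Cz\lambda,$$
which is part 1.

**Step 3: the information carried by $\mu_T$.** The inequality $\log v\ge1-1/v$ gives
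$$\log\frac{\tilde\mu_t}{\mu_{t-1}}\ge\frac{\lambda^2\|w_t\|_1}{\tilde\mu_t}\ge\kappa\lambda\|d_t\|_1,$$
where the last step holds because projection only rescales a vector downward. Consequently,
$$\log\mu_T\ge\sum_t\big\{\kappa\lambda\|d_t\|_1-\kappa d_t^\top g_t-2K^2\kappa^2\|d_t\|_2^2\big\}.$$
Use $\mu_T\le\Psi_T$, (7) and (9), and divide by $\kappa T$:
$$\frac1T\sum_t\big\{\lambda\|d_t\|_1+d_t^\top\Sigma(d_t-d^*)\big\}\le\frac{3K^2\kappa}T\sum_t\|d_t\|_2^2+\frac{Cz\lambda^2}\kappa. \tag{10}$$

**Step 4: no harm.** We have the identity
$$\frac1T\sum_td_t^\top\Sigma(d_t-d^*)=\frac1T\sum_t\|d_t-d^*\|_\Sigma^2+d^{*\top}\Sigma\Delta .$$
By part 1, the last term is at least $-Cz\lambda\|d^*\|_1$. Also, $3K^2\kappa\le1/(4M)$ implies
$$3K^2\kappa\|d_t\|_2^2\le\tfrac12\|d_t-d^*\|_\Sigma^2+\|d^*\|_2^2 .$$
Substituting into (10) and using convexity gives
$$\lambda\|\bar d\|_1+\tfrac12\|\Delta\|_\Sigma^2\le\|d^*\|_2^2+Cz\lambda\|d^*\|_1+Cz\lambda^2/\kappa .$$
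Part 2 follows, since $\|\Delta\|_1\le\|\bar d\|_1+\|d^*\|_1$ and $\|\Delta\|_2^2\le M\|\Delta\|_\Sigma^2$.

**Step 5: variance control.** The map $d\mapsto d^\top\Sigma(d-d^*)$ is convex, so (10) gives
$$\bar d^\top\Sigma\Delta\le3K^2R^2\kappa+Cz\lambda^2/\kappa.$$
Part 1 gives $\hat b^\top\Sigma\Delta\le Cz\lambda\|\hat b\|_1$. Add these two bounds and use
$$\|\bar b\|_\Sigma^2-\|b^*\|_\Sigma^2=2\bar b^\top\Sigma\Delta-\|\Delta\|_\Sigma^2$$
to obtain part 3. ∎

### A.3 Accuracy of the pilot

**Lemma 1.** Suppose $\|b^*\|_0\le q$ with $q\ge1$. With probability at least $1-4p^{-4}$,
$$\mathcal E_\lambda(\hat b-b^*)\le C\kappa^{-2}\min\{q\lambda^2,\sqrt q\,\lambda\}.$$

*Proof.* Let $\zeta=\sqrt q\,\lambda$, and let $c_0>0$ be a sufficiently small constant.

Suppose first that $\zeta>c_0\kappa$. The truncation rule and $\|b^*\|_1\le M\sqrt q$ give
$$\mathcal E_\lambda(\hat b-b^*)\le9M^2+\kappa+M\zeta\le C\kappa^{-2}\min(\zeta^2,\zeta).$$

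Now suppose $\zeta\le c_0\kappa$. By (3) with $\tau=\pm\lambda$ and a union bound, $b^*$ is feasible with probability at least $1-2p^{-4}$. On this event $\|\tilde b\|_1\le\|b^*\|_1$. Let $\hat\Sigma$ be the sample second-moment matrix. The error $v=\tilde b-b^*$ then satisfies
$$\|v\|_1\le2\|v_{\operatorname{supp}(b^*)}\|_1\le2\sqrt q\,\|v\|_2,\qquad\|\hat\Sigma v\|_\infty\le2(K^2+5)\lambda .$$

We use the matrix deviation inequality of Liaw et al. (2017). Let $A$ have $T$ independent isotropic rows with sub-Gaussian norm at most $K_0$, and let $\mathcal T$ be a bounded set with Gaussian width $w(\mathcal T)$. Then, with probability at least $1-2e^{-t^2}$,
$$\sup_{x\in\mathcal T}\big|\|Ax\|_2-\sqrt T\|x\|_2\big|\le CK_0^2\Big(w(\mathcal T)+t\sup_{x\in\mathcal T}\|x\|_2\Big).$$

Apply it to the rows $\Sigma^{-1/2}X_i$, with $K_0=M^{3/2}$, $t=2\sqrt{\log p}$ and
$$\mathcal T=\Sigma^{1/2}\{x:\|x\|_2=1,\ \|x\|_1\le2\sqrt q\}.$$
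This set has width at most $C\sqrt{q\log p}=C\zeta\sqrt T$. For small $c_0$, with probability at least $1-2p^{-4}$, we obtain $x^\top\hat\Sigma x\ge\|x\|_2^2/(4M)$ whenever $\|x\|_1\le2\sqrt q\|x\|_2$.

On both events,
$$\frac{\|v\|_2^2}{4M}\le\|v\|_1\|\hat\Sigma v\|_\infty\le C\zeta\|v\|_2 .$$
Hence $\|v\|_2\le C\zeta$ and $\mathcal E_\lambda(v)\le C\zeta^2$. For small $c_0$ we also have $\|\tilde b\|_2\le2M$ and $\lambda\|\tilde b\|_1\le M\zeta\le\kappa$. Thus $\hat b=\tilde b$. ∎

## Appendix B. Upper bounds and inference

Fix a fold $l$ and drop the superscript $(-l)$. Write $\Delta_\beta=\bar\beta-\beta$ and $\Delta_u=\bar u-u^*$. Both have Euclidean norm at most $C$ deterministically. The two values of $\lambda$ satisfy
$$\lambda_\beta=2\sqrt{\frac{\log p}n},\qquad\lambda_u\le2\sqrt{\frac{\log p}{n+N}}\le\lambda_\beta .$$

### B.1 Proof of Proposition 1

Condition on the data outside $I_l$. The variables $\phi_i$, $i\in I_l$, are i.i.d. with mean $-\bar u^\top\Sigma\Delta_\beta$. By Section A.1, their $\psi_1$ norm is at most $K\|\bar u\|_2\le C$, which gives the variance bound. Since $\bar\beta_1-\beta_1=u^{*\top}\Sigma\Delta_\beta$, the bias is $-\Delta_u^\top\Sigma\Delta_\beta$. ∎

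### B.2 Proof of Theorem 3

Each pilot is independent of its calibration sample. Apply Lemma 1 to both pilots, and apply Theorem 1 with $z=1$ conditionally on each pilot. There is an event $E$ of probability at least $1-14p^{-4}$ on which
$$
\begin{aligned}
\|\Sigma\Delta_\beta\|_\infty&\le C\lambda_\beta, &\mathcal E_{\lambda_\beta}(\Delta_\beta)&\le C\kappa^{-2}\min\{s\lambda_\beta^2,\sqrt s\,\lambda_\beta\},\\
\|\Sigma\Delta_u\|_\infty&\le C\lambda_u, &\mathcal E_{\lambda_u}(\Delta_u)&\le C\kappa^{-2}r\lambda_u^2 .
\end{aligned}\tag{11}
$$
This uses only a union bound, so $\bar\beta$ and $\bar u$ need not be independent.

If $k=s$, then on $E$,
$$|B_l|\le\|\Delta_\beta\|_1\|\Sigma\Delta_u\|_\infty\le C\kappa^{-2}\min\{k\lambda_\beta\lambda_u,\sqrt k\,\lambda_u\}.$$
If $k=r$, the same bound follows from $|B_l|\le\|\Delta_u\|_1\|\Sigma\Delta_\beta\|_\infty$ together with $|B_l|\le C\|\Delta_u\|_2$. In addition, $|B_l|\le C$ always. Since $\lambda_u\le\lambda_\beta$,
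$$\min\{k\lambda_\beta\lambda_u,\ \sqrt k\lambda_u,\ 1\}=(1\wedge\sqrt k\lambda_\beta)(1\wedge\sqrt k\lambda_u)\le4\rho(k\log p).$$
Therefore
$$|B_l|\le C\kappa^{-2}\rho(k\log p)\qquad\text{on }E. \tag{12}$$

Off $E$, use $|B_l|\le\sqrt p\,\|\Delta_u\|_2\|\Sigma\Delta_\beta\|_\infty$. Integrating the tail bound in part 1 of Theorem 1 gives $\mathbb E\|\Sigma\Delta_\beta\|_\infty^4\le C\lambda_\beta^4$. By Cauchy–Schwarz,
$$\mathbb E[B_l^2\mathbf 1_{E^c}]\le Cp\,\lambda_\beta^2\,\mathbb P(E^c)^{1/2}\le\frac{C\log p}{pn}\le\frac Cn .$$
Proposition 1 now gives the claimed bound for each $\hat\theta_l$. The triangle inequality in $L^2$ gives it for their average. ∎

### B.3 Proof of Theorem 2

Since $p\to\infty$, the event $E$ holds for both folds with probability tending to one. By (12), $\sqrt nB_l=o_P(1)$. On $E$, for large $n$,
$$\bar u^\top\Sigma\bar u\ge\frac{(e_1^\top\Sigma\bar u)^2}{\Sigma_{11}}\ge\frac{(1-C\lambda_u)^2}{M^2}\ge c. \tag{13}$$

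*(a)* Condition on the data outside $I_1$. The $\phi_i$ are i.i.d. with bounded fourth moments. Their variance is at least $\mathbb E\operatorname{Var}(\phi_i\mid X_i)=\sigma^2\bar u^\top\Sigma\bar u$, which is bounded below on $E$ by (13). The Berry–Esseen theorem gives asymptotic normality of their standardized mean. Chebyshev's inequality shows that $\hat V_1$ differs from their variance by $O_P(n^{-1/2})$. Since the bias is negligible, the claim follows.

*(b)* For $i\in I_l$, put $\omega_i=X_i^\top\bar u^{(-l)}$. Then
$$\hat\theta_l-\beta_1=\frac2n\sum_{i\in I_l}\omega_i\varepsilon_i+B_l-\frac2n\sum_{i\in I_l}\big(\omega_iX_i^\top\Delta_\beta-\bar u^\top\Sigma\Delta_\beta\big).$$
Given the data outside $I_l$, the last term has mean zero and variance at most $C\|\Delta_\beta\|_2^2/n$. By (11), $\|\Delta_\beta\|_2=o_P(1)$. Hence
$$\sqrt n(\hat\theta-\beta_1)=\frac1{\sqrt n}\sum_{i=1}^n\omega_i\varepsilon_i+o_P(1).$$

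Let $V=\frac{\sigma^2}2\sum_{l}\|\bar u^{(-l)}\|_\Sigma^2$. By (13), $V$ is bounded below with probability tending to one. Conditional Chebyshev and Markov inequalities, applied to each fold separately, give
$$\frac{\sigma^2}n\sum_i\omega_i^2=V+o_P(1),\qquad\frac1n\sum_i\omega_i^2\varepsilon_i^2=V+o_P(1),$$
$$\frac1n\sum_i|\omega_i|^3=O_P(1),\qquad\frac1n\sum_i(\phi_i-\omega_i\varepsilon_i)^2=o_P(1).$$
The second and fourth statements imply $\hat V=V+o_P(1)$.

The weights $\omega_i$ depend only on covariates. Given all covariates, the $\varepsilon_i$ are still i.i.d. The first and third statements and the Berry–Esseen theorem therefore give the normal limit.

Finally, part 3 of Theorem 1 and the truncation $\lambda_u\|\hat u\|_1\le\kappa$ give
$$V\le\sigma^2(\Sigma^{-1})_{11}+C(\kappa+\lambda_u^2/\kappa)$$
with probability tending to one. The hypothesis of (b) implies $\lambda_u^2/\kappa\to0$. ∎

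## Appendix C. Minimax lower bounds

### C.1 A two-scale mixture

Let
$$q=\min\{k-1,\lfloor\sqrt{p-1}\rfloor\},\qquad x=\frac{p-1}{q^2},\qquad\ell=\log(1+x).$$
Then $\tilde k/2\le q\le\tilde k$ and $x\ge\frac23p/\tilde k^2$, so $q\ell\ge L_*/3$. For $0<\eta\le1/16$, define positive scalars $a,b$ by
$$a^2=\eta\Big(1\wedge\frac{q\ell}n\Big),\qquad b^2=\eta\Big(1\wedge\frac{q\ell}{n+N}\Big).$$

Write $X=(X^{(1)},Z)$ with $Z\in\mathbb R^{p-1}$. For a set $S$ of $q$ coordinates of $Z$, let $v_S=\mathbf 1_S/\sqrt q$. Let $P_S$ be the centered Gaussian law with
$$\operatorname{Cov}(Y,X^{(1)},Z)=\begin{pmatrix}1&0&av_S^\top\\0&1&bv_S^\top\\av_S&bv_S&I\end{pmatrix}.$$

**Lemma 2.** Every $P_S$ lies in $\mathcal G(s,r)$ and has $\beta_1=-\delta$, where $\delta=ab/(1-b^2)\ge\eta\rho(L_*)/3$. Let $Q_0$ be the law of both samples under $P_0$. Let $Q$ be their law under $P_S$ with $S$ uniformly random. Then
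$$1+\chi^2(Q,Q_0)\le\exp\Big(\frac{(1+x)^{4\eta}-1}x\Big)\le e^{4\eta}. \tag{14}$$

*Proof.* Direct multiplication verifies that
$$\beta=\frac{a}{1-b^2}(-b,\ v_S),\qquad u^*=\frac1{1-b^2}(1,\ -bv_S),\qquad\sigma^2=1-\frac{a^2}{1-b^2}.$$
Both vectors have $q+1\le k$ nonzero entries. Since $a,b\le1/4$, the eigenvalues of $\Sigma$ lie in $[3/4,5/4]$, $\|\beta\|_2\le1$, and $\sigma^2\in[1/2,1]$. A standard normal variable has $\psi_2$ norm $\sqrt{8/3}$, so $P_S\in\mathcal G(s,r)$. Also,
$$\delta\ge ab=\eta\rho(q\ell)\ge\eta\rho(L_*)/3.$$

Let $f_D$ be the density of $N(0,I+D)$. For symmetric $D,D'$ of operator norm less than one, Gaussian integration gives
$$\int\frac{f_Df_{D'}}{f_0}=\det(I-DD')^{-1/2}.$$
For a labeled observation, $D=hv_S^\top+v_Sh^\top$, where $h=(a,b,0)$ and $v_S$ is embedded in the $Z$ coordinates. Put $J=|S\cap S'|$. Since $h$ is orthogonal to $v_S$ and $v_{S'}$,
$$DD'=\frac Jq\,hh^\top+\|h\|_2^2\,v_Sv_{S'}^\top .$$
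The integral is therefore $\{1-(a^2+b^2)J/q\}^{-1}$. For an unlabeled observation, the same calculation gives $\{1-b^2J/q\}^{-1}$.

Let $S,S'$ be independent and uniform. Using $(1-t)^{-1}\le e^{2t}$ on $[0,1/2]$,
$$1+\chi^2(Q,Q_0)\le\mathbb E\exp\Big(\frac{2\{na^2+(n+N)b^2\}J}q\Big)\le\mathbb Ee^{4\eta\ell J}.$$

The variable $J$ is hypergeometric. By Hoeffding (1963, Theorem 4), the expectation of a convex function of $J$ is at most its expectation under $\mathrm{Binomial}(q,q/(p-1))$. Thus $\mathbb Ee^{\tau J}\le\exp\{(e^\tau-1)/x\}$, which proves the first bound in (14). The second follows from $(1+x)^{4\eta}\le1+4\eta x$. ∎

### C.2 Proof of Theorem 4

*(a) and (b).* Take $\eta=(1-2\alpha)^2/16$. By (14),
$$\mathrm{TV}(Q,Q_0)\le\tfrac12\sqrt{e^{4\eta}-1}\le\sqrt{2\eta}\le\frac{1-2\alpha}2 .$$
Under $P_0$ we have $\beta_1=0$. For any estimator $\tilde\theta$,
$$Q_0(|\tilde\theta|\ge\delta/2)+Q(|\tilde\theta+\delta|\ge\delta/2)\ge1-\mathrm{TV}(Q,Q_0)\ge\tfrac12 .$$
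Its maximum mean squared error is therefore at least $\delta^2/16$.

An interval with coverage $1-\alpha$ contains both $0$ and $-\delta$ with $Q_0$-probability at least $1-2\alpha-\mathrm{TV}(Q,Q_0)$. Its expected length under $P_0$ is therefore at least $(1-2\alpha)\delta/2$.

For the term $n^{-1/2}$, compare $P_0$ with the law having $\Sigma=I$, $\sigma=1$ and $\beta=-\delta'e_1$, where $\delta'=(1-2\alpha)/\sqrt n$. The Kullback–Leibler divergence between the two full samples is $n\delta'^2/2$. Pinsker's inequality bounds their total variation distance by $(1-2\alpha)/2$, so both arguments above apply with $\delta'$ in place of $\delta$. Taking the larger of the two bounds proves (b), and fixing $\alpha=1/4$ proves (a).

*(c)* Take $\eta=1/16$. Here $x\to\infty$, so the first bound in (14) gives $\mathrm{TV}(Q,Q_0)\to0$. Also $\delta\ge c_\gamma\rho(k\log p)$.

If the conclusion fails, then $\sqrt n\,\delta\ge c'>0$ along a subsequence. The normal limit holds along every sequence of laws, so $Q(\tilde\theta\le-\delta)\to1/2$. Hence $Q_0(\tilde\theta\le-\delta)\to1/2$. Along the subsequence, however,
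$$Q_0(\tilde\theta\le-\delta)\le Q_0\big(\tilde\theta/\mathrm{se}\le-c'/C'\big)+o(1)\longrightarrow\Phi(-c'/C')<\tfrac12,$$
where $\Phi$ is the standard normal distribution function. This is a contradiction. ∎

### C.3 Proof of Corollary 2

*Lower bound.* If $k\le p^{1/2-\gamma}$, apply Corollary 1 and use $k\log p\le n$. If $k\ge\sqrt p$, then $L_*=\sqrt p\log2\le n$. Theorem 4(a) then gives $\mathcal R(\mathcal G(s,r))\ge c\sqrt{p/(n(n+N))}$.

*Upper bound.* If $m^*=k^2\log^2p$, apply Theorem 3 with $\kappa=\kappa_0$. Otherwise $n+N\ge8p$, and we invert the sample covariance directly.

Use the $T=N+n/2\ge4p$ covariate vectors outside $I_1$. Put $\nu=T-p$ and define
$$\tilde u=(\nu-1)\Big(\sum_{t=1}^TX_tX_t^\top\Big)^{-1}e_1,\qquad\tilde\theta=\frac2n\sum_{i\in I_1}\tilde u^\top X_iY_i .$$
Then $\tilde u=\Sigma^{-1/2}H\Sigma^{-1/2}e_1$, where $H/(\nu-1)$ is the inverse of a standard Wishart matrix with $T$ degrees of freedom. Its moments (von Rosen, 1988) are
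$$\mathbb EH=I,\qquad\operatorname{Var}(H_{11})=\frac2{\nu-3},\qquad\operatorname{Var}(H_{12})=\frac{\nu-1}{\nu(\nu-3)},\qquad\operatorname{Cov}(H_{11},H_{12})=0 .$$

Rotation invariance and $\nu-3\ge T/2$ give $\operatorname{Var}(v^\top Hw)\le4\|v\|_2^2\|w\|_2^2/T$ for all vectors $v,w$. Thus the conditional mean $\tilde u^\top\Sigma\beta$ of $\tilde\theta$ has expectation $\beta_1$ and variance at most $C/T$. Summing the same variance bound over coordinates gives
$$\mathbb E\|\tilde u\|_\Sigma^2\le(\Sigma^{-1})_{11}(1+4p/T)\le C .$$
The conditional variance of $\tilde\theta$ is at most $C\|\tilde u\|_\Sigma^2/n$. Since $T\ge n/2$, the law of total variance yields $\mathbb E(\tilde\theta-\beta_1)^2\le C/n$. ∎
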